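# Degree Instead of Count: Composing Differentially Private Mechanisms that Share Hidden Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Many private algorithms run $n$ noisy mechanisms internally and publish only a function of the results. Standard composition theorems charge for all $n$ mechanisms. We show that it suffices to charge for the algebraic degree of what is published, over any field.**

We prove two theorems about independent $\epsilon$-differentially private mechanisms: (i) a statistic of degree $d$ in their outputs is $d\epsilon$-differentially private, and (ii) any $k$ such statistics together satisfy $4kd^2\epsilon^2$-concentrated differential privacy, even though they all read the same noise. Neither bound depends on $n$. The first is attained exactly, and the second is tight up to a constant. Its proof extends Rényi divergence from distributions to filtrations of a vector space.

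As consequences, we obtain a sparse vector technique for tests that share noise, privacy guarantees for all constant-depth programs with comparisons and counting modulo a prime, and limits on the classifiers used in black-box attacks. We also show that Majority cannot be compressed, even on average, to $o(n/d^2)$ polynomials of degree $d$.

***Index Terms*—differential privacy; composition; differential distinguishability; polynomial method; coin problem**

## I. Introduction

A randomized algorithm $M\colon\mathbb A\to\mathbb B$ is $\epsilon$-differentially private ($\epsilon$-DP) [2] if $\Pr[M(a)\in\mathcal S]\le e^\epsilon\Pr[M(a')\in\mathcal S]$ for all neighboring inputs $a,a'$ and all attacks $\mathcal S\subseteq\mathbb B$. Proofs bound $\epsilon$ from above, and attacks bound it from below.

**Attacks and Proofs.** Bichsel, Steffen, Bogunovic, and Vechev [1] introduced DP-Sniper, which trains a classifier to find an attack with large *$c$-power*

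$$\mathcal E^{\ge c}(a,a',\mathcal S)=\ln\max(c,\Pr[M(a)\in\mathcal S])-\ln\max(c,\Pr[M(a')\in\mathcal S]).$$

When the attack is weaker than the known proof allows, the algorithm may be more private than its proof shows, or the search may have fallen short. Their benchmark illustrates the difficulty. For example, ReportNoisyMax3 has no finite $\epsilon$ that is valid for all input lengths, yet its leak on long inputs lies in events that are too rare to observe.

**Hidden Noise.** Much of that benchmark, including its Laplace-based noisy maximum and most of its sparse vector variants, has the form

$$M(a)=F\big(M_1(a),\dots,M_n(a)\big).\tag{1}$$

Here the $M_i$ are independent private mechanisms whose outputs stay hidden, and one user may influence all of them. A classifier attacking a parallel composition also has this form, with $F$ the classifier. The privacy of such programs and the strength of such attacks therefore depend on the same question: *which functions $F$ can accumulate the leakage of $n$ hidden mechanisms?*

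Composition theorems ignore $F$ and give a loss of $n\epsilon$, or roughly $\sqrt n\,\epsilon$ outside rare events [2]–[6]. Better bounds are known for particular functions, notably threshold tests and selection [7]–[10].

**Key Challenge: Shared Noise.** One would like to analyze each published value separately and then compose. This is invalid when the values read the same hidden outputs. Two values that are each $\epsilon$-DP can jointly reveal the input almost surely (Ex. 2).

**This Work.** We show that low degree prevents both kinds of accumulation. A statistic of degree $d$ has no larger pure privacy loss than $d$ mechanisms published in the clear. Several such statistics compose, up to a constant, as if each had its own fresh noise.

**Key Insight.** After a standard reduction, the hidden outputs follow one of two distributions on the Boolean cube. Both can be read off from a single algebraic object, the filtration of polynomials by degree. We modify this filtration once per published statistic, until its two readings give the same distribution of published values. A dimension inequality shows that each modification costs only the *square* of that statistic's privacy loss.

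**Main Contributions.** This paper provides:

- Basic and advanced composition theorems in which degree replaces the number of mechanisms (§III), with complete proofs (§IV).
- Matching lower bounds (§V).
- Applications to sparse vectors, shallow programs, and classifiers (§VI-A to §VI-C).
- An average-case incompressibility theorem for Majority (§VI-D).

## II. Problem Statement

Throughout, the neighborhood relation is symmetric, $M_i\colon\mathbb A\to\mathbb Y_i$ is $\epsilon_i$-DP with $\epsilon_i>0$, and the $M_i$ use independent randomness. We write $Y_i=M_i(a)$. We seek conditions on $F$ that make Eq. (1) private for every choice of such mechanisms. Some condition is necessary.

**Example 1** (Counting). Let $a\in\{0,1\}$ and $\epsilon\le1$. Let each $M_i$ be randomized response, which returns $a$ with probability $e^\epsilon/(1+e^\epsilon)$ and $1-a$ otherwise. For odd $n\ge16/\epsilon^2$, Hoeffding's inequality shows that the majority of the $Y_i$ equals $a$ with probability at least $4/5$. This single bit admits $c$-power at least $\ln4$ for every $c\le1/5$, however small $\epsilon$ is.

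**Example 2** (Shared Noise). In the same setting, the bits $Y_1$ and $Y_1\oplus\mathrm{Maj}(Y_2,\dots,Y_n)$ are each $\epsilon$-DP. Together they reveal $a$ with probability tending to $1$ as $n$ grows.

### A. The Cost of a Statistic

Let $\Omega=\{0,1\}^n$ and let $\mathbb F$ be a field. Every $f\colon\Omega\to\mathbb F$ is a unique multilinear polynomial. We say that $f$ has *cost at most $w$* if each of its monomials $\prod_{i\in T}x_i$ satisfies $\sum_{i\in T}\epsilon_i\le w$. If all $\epsilon_i$ equal $\epsilon$, cost is $\epsilon$ times degree. Cost is subadditive under products and is unchanged by substituting $1-x_i$ for $x_i$.

The hidden outputs need not be bits. A *grid* $y$ specifies two candidates $y_i^0,y_i^1\in\mathbb Y_i$ for each $i$. For a function $G$ on $\prod_i\mathbb Y_i$, we write

$$G_y(x)=G(y_1^{x_1},\dots,y_n^{x_n}),\qquad x\in\Omega.$$

**Definition 1** (Statistic). A function $G$ is a *statistic of cost $w$ over $\mathbb F$* if, for every grid $y$ and every value $b$, the indicator $x\mapsto[G_y(x)=b]$ has cost at most $w$.

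**Example 3.** Let all $\epsilon_i$ equal $\epsilon$. Any function of $d$ hidden outputs has cost $d\epsilon$. Over $\mathbb F_2$, so does the XOR of arbitrarily many predicates that each read $d$ hidden outputs. If $G$ is a sum of such predicates modulo a prime $p$, it has cost $(p-1)d\epsilon$ over $\mathbb F_p$, because $[G=b]=1-(G-b)^{p-1}$.

### B. Measuring Privacy

For $\alpha>1$, the Rényi divergence is $D_\alpha(\mu\|\mu')=\frac1{\alpha-1}\ln\sum_b\mu(b)^\alpha\mu'(b)^{1-\alpha}$, with an integral in the continuous case. An algorithm satisfies *$\rho$-concentrated differential privacy* ($\rho$-zCDP) if $D_\alpha(M(a)\|M(a'))\le\alpha\rho$ for all neighbors and all $\alpha>1$.

It is *$(\epsilon',\delta)$-DP* if $\Pr[M(a)\in\mathcal S]\le e^{\epsilon'}\Pr[M(a')\in\mathcal S]+\delta$ for all neighbors and attacks. Every $\rho$-zCDP algorithm is [6, Prop. 1.3]

$$\big(\rho+2\sqrt{\rho\ln(1/\delta)},\ \delta\big)\text{-DP for all }\delta\in(0,1).\tag{2}$$

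**Technicalities.** All maps are assumed measurable. The function $F$ may use coins that are independent of the input and of the $M_i$, such as a noisy threshold. Our hypotheses must then hold for each value of the coins, and our conclusions follow by averaging (Lem. 7).

## III. Overview

Our first result is a form of basic composition.

**Theorem 1** (Basic Composition by Degree). If $F$ is a statistic of cost $w$ over some field, then the algorithm in Eq. (1) is $w$-DP. It even suffices that each set $\{x:F_y(x)=b\}$ equals $\{x:f(x)\ne0\}$ for some polynomial $f$ of cost at most $w$.

Every function has cost $\sum_i\epsilon_i$, so Thm. 1 contains the classical bound for independent mechanisms. It also shows that $k$ statistics of cost $w$ over one field are jointly $kw$-DP. Our main result replaces this $k$ by $\sqrt k$.

**Theorem 2** (Advanced Composition with Shared Noise). Let $G_1,\dots,G_k$ be statistics of costs $w_1,\dots,w_k$ over one field, and let $V=\sum_jw_j^2$. Publishing all of them, evaluated on the same hidden outputs $Y_1,\dots,Y_n$, is $4V$-zCDP.

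More generally, suppose that the same hidden outputs are queried in $r$ rounds, with all statistics over one field. The statistics of each round may depend on the answers of earlier rounds, but their number and cost bounds are fixed in advance. If the squared cost bounds in round $\ell$ sum to $V_\ell$, then the transcript is $\rho$-zCDP for

$$\rho=4\Big(\sum_{\ell=1}^r\sqrt{V_\ell}\Big)^2.$$

For comparison, the standard bound for composing *independent* $w_j$-DP mechanisms is $(V/2)$-zCDP [6]. Arbitrary sharing of noise within one round thus increases this bound by a factor of only $8$.

**Consequence for Attacks.** By Lem. 7, every attack on $k$ statistics of degree $d$ satisfies

$$\mathcal E^{\ge c}(a,a',\mathcal S)\le4d\epsilon\sqrt{k\ln(1/c)}.$$

This covers every input pair, every classifier, and every $n$.

**Scope.** Low degree is a sufficient condition, and we do not claim that it is necessary. The hidden mechanisms must be fixed in advance. With one statistic per round, the bound on $\sqrt\rho$ becomes linear in $k$, and we do not know whether a square-root bound holds in that case. Interactions that draw fresh noise can be combined by ordinary zCDP composition.

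## IV. Formal Guarantees

We first reduce both theorems to two distributions on $\Omega$ (§IV-A) and prove Thm. 1 by counting dimensions (§IV-B). For Thm. 2, we define a divergence between filtrations (§IV-C), bound its growth under one statistic (§IV-D), and combine these bounds (§IV-E).

### A. Reduction to the Cube

Write $\|x\|=\sum_i\epsilon_ix_i$ and $\bar x=\mathbf 1-x$. Define

$$Z=\sum_{x\in\Omega}e^{-\|x\|},\qquad P(x)=e^{-\|x\|}/Z,\qquad\bar P(x)=e^{-\|\bar x\|}/Z.$$

The next lemma is the reduction to randomized response from [4], [5].

**Lemma 1** (Reduction). For all neighbors $a,a'$, there is a random grid $y$ such that $M(a)$ is distributed as $F_y(x)$ with $x\sim P$, and $M(a')$ as $F_y(x)$ with $x\sim\bar P$. In both cases $x$ is independent of $y$.

*Proof.* Let $\mu,\mu'$ be the laws of $M_i(a),M_i(a')$. As $M_i$ is $\epsilon_i$-DP,

$$\nu^0=\frac{e^{\epsilon_i}\mu-\mu'}{e^{\epsilon_i}-1}\quad\text{and}\quad\nu^1=\frac{e^{\epsilon_i}\mu'-\mu}{e^{\epsilon_i}-1}$$

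are probability measures. They satisfy

$$\mu=\frac{e^{\epsilon_i}\nu^0+\nu^1}{1+e^{\epsilon_i}},\qquad\mu'=\frac{\nu^0+e^{\epsilon_i}\nu^1}{1+e^{\epsilon_i}}.$$

Draw $y_i^0\sim\nu^0$ and $y_i^1\sim\nu^1$, independently for all $i$. □

All our privacy inequalities survive averaging over $y$ (Lem. 7). We therefore fix a grid and compare the laws of $F_y$ under $P$ and $\bar P$.

### B. Basic Composition

For $t\in\mathbb R$, let $A_t\subseteq\mathbb F^\Omega$ be the space of polynomials of cost at most $t$. In particular, $A_t=\{0\}$ for $t<0$. Define the balls $B_t=\{x:\|x\|\le t\}$ and $\bar B_t=\{x:\|\bar x\|\le t\}$. We need a standard interpolation fact.

**Lemma 2** (Interpolation). Restriction is a bijection from $A_t$ to $\mathbb F^{B_t}$, and also from $A_t$ to $\mathbb F^{\bar B_t}$.

*Proof.* The monomials of $A_t$ and the points of $B_t$ are indexed by the same subsets of $\{1,\dots,n\}$. The monomial of $T$ evaluates to $[T\subseteq T']$ at the point of $T'$. Ordering the subsets by size makes this matrix triangular with unit diagonal. The second claim follows because $x\mapsto\bar x$ preserves $A_t$. □

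*Proof of Thm. 1.* Let $S=\{F_y=b\}=\{f\ne0\}$, where $f$ has cost at most $w$. We claim that

$$|S\cap B_t|\le\dim(fA_t)\le|S\cap\bar B_{t+w}|.$$

For the first inequality, Lem. 2 shows that $fA_t$ restricts onto all functions on $S\cap B_t$. For the second, the elements of $fA_t$ lie in $A_{t+w}$, so they are determined by their values on $\bar B_{t+w}$, and they vanish outside $S$. Hence

$$P(S)=\frac1Z\int_{\mathbb R}e^{-t}|S\cap B_t|\,dt\le\frac1Z\int_{\mathbb R}e^{-t}|S\cap\bar B_{t+w}|\,dt=e^w\bar P(S).$$

Sum over the finitely many values $b\in\mathcal S$ that $F_y$ takes, and average over $y$. □

### C. Filtrations and Splitting

**Definition 2** (Filtration). A *filtration* is an increasing family $U=(U_t)_{t\in\mathbb R}$ of subspaces of $\mathbb F^\Omega$ with $\dim U_t=|B_t|$. It is *compatible* if $fU_t\subseteq U_{t+w}$ for all $t$, all $w\ge0$, and all $f$ of cost at most $w$.

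The family $A=(A_t)$ is a compatible filtration.

**Splitting.** Let $\Pi$ be an ordered partition of $\Omega$, and write $1_C$ for the indicator of a cell $C$. A subspace $L$ is *split along $\Pi$* if $1_CL\subseteq L$ for every cell. We turn an arbitrary subspace into a split one by the usual initial subspace construction:

$$L^\Pi=\bigoplus_{C\in\Pi}1_C\cdot\{f\in L:\ f\text{ vanishes on all cells before }C\}.$$

**Lemma 3** (Splitting). Let $L,L'$ be subspaces of $\mathbb F^\Omega$.

- (a) $\dim L^\Pi=\dim L$.
- (b) $L^\Pi$ is split along $\Pi$, and equals $L$ if $L$ is split along $\Pi$.
- (c) If $gL\subseteq L'$ for a function $g$, then $gL^\Pi\subseteq(L')^\Pi$.
- (d) $\dim(L^\Pi\cap(L')^\Pi)\ge\dim(L\cap L')$.
- (e) If $S\subseteq\Omega$ and $1_SL\subseteq L$, then $\dim(1_SL^\Pi)=\dim(1_SL)$.

*Proof.* (a) Let $L_C$ be the space in braces. The kernel of multiplication by $1_C$ on $L_C$ is the corresponding space for the next cell, or $\{0\}$ for the last cell. The dimensions therefore telescope.

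(b) The first claim holds by construction. If $L$ is split, then $1_CL\subseteq L_C$, so $1_CL_C=1_CL$.

(c) If $f\in L_C$, then $gf\in L'_C$ and $g\,1_Cf=1_C\,gf$.

(d) By (c) with $g=1$, the space $(L\cap L')^\Pi$ lies in both $L^\Pi$ and $(L')^\Pi$. Now apply (a).

(e) By (c), $1_SL^\Pi\subseteq(1_SL)^\Pi$, so $\dim(1_SL^\Pi)\le\dim(1_SL)$. The same holds for $\Omega\setminus S$. The two left sides sum to at least $\dim L^\Pi=\dim L$. The two right sides sum to exactly $\dim L$, because $1_SL\subseteq L$. Both inequalities are thus equalities. □

We split a filtration by splitting each of its subspaces. By (a) and (c), the result is a filtration. Part (c) also shows that splitting preserves compatibility, and preserves being split along any other partition.

**Divergence.** Fix $\theta>0$. For filtrations $U,U'$, put $\Delta(t,u)=\dim U_t-\dim(U_t\cap U'_u)$ and

$$\Psi(U,U')=\frac{\theta(1+\theta)}Z\iint_{\mathbb R^2}e^{-(1+\theta)t+\theta u}\,\Delta(t,u)\,dt\,du.$$

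The integral is finite, since $\Delta$ is a bounded step function that vanishes if $t<0$ or $u\ge\|\mathbf1\|$. Lem. 3(d) gives a data processing inequality:

$$\Psi(U^\Pi,(U')^\Pi)\le\Psi(U,U').\tag{3}$$

**Diagonal Filtrations.** We call $U$ *diagonal* if it is split along the partition into single points. Then $U_t$ consists of all functions supported on $\{x:\lambda(x)\le t\}$, where $\lambda$ is a rearrangement of $x\mapsto\|x\|$. We associate with $U$ the probability distribution $\mu(x)=e^{-\lambda(x)}/Z$. For every $S\subseteq\Omega$,

$$\mu(S)=\frac1Z\int_{\mathbb R}e^{-t}\dim(1_SU_t)\,dt.\tag{4}$$

If $U$ and $U'$ are both diagonal, $\Delta(t,u)$ counts the points with $\lambda(x)\le t$ and $\lambda'(x)>u$. Integrating point by point gives

$$\Psi(U,U')=\frac1Z\sum_xe^{-(1+\theta)\lambda(x)+\theta\lambda'(x)}=e^{\theta D_{1+\theta}(\mu\|\mu')}.\tag{5}$$

Thus $\Psi$ extends the exponentiated Rényi divergence.

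Every filtration also satisfies $\Psi(U,U)=1$. Indeed, in this case $\Delta(t,u)=\max(0,|B_t|-|B_u|)$ does not depend on $U$, so we may evaluate it on a diagonal filtration using Eq. (5).

**Lemma 4** (Two Readings). Let $\Sigma$ list the single points of $\Omega$ by nondecreasing $\|x\|$, and let $\bar\Sigma$ list them by nondecreasing $\|\bar x\|$. The distributions of $A^\Sigma$ and $A^{\bar\Sigma}$ are $P$ and $\bar P$, respectively.

*Proof.* If $x\notin B_t$, then all of $B_t$ precedes $x$ in $\Sigma$. By Lem. 2, an element of $A_t$ that vanishes before $x$ is zero. Hence all functions in $A_t^\Sigma$ are supported on $B_t$. As this space has dimension $|B_t|$, it contains all such functions, so $\lambda(x)=\|x\|$. The argument for $\bar\Sigma$ is the same. □

### D. The Price of One Split

The next lemma is the core of the proof. Its exponent is quadratic in $w$, with no linear term.

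**Lemma 5** (Quadratic Price). Let $U,U'$ be filtrations, $\Pi$ an ordered partition, and $w\ge0$. Suppose that for all $t$ and all cells $C$,

$$1_CU_{t-w}\subseteq U_t\quad\text{and}\quad1_CU'_{t-w}\subseteq U'_t.\tag{6}$$

Then $\Psi(U,(U')^\Pi)$ and $\Psi(U^\Pi,U')$ are both at most $e^{\theta(1+\theta)w^2}\,\Psi(U,U')$.

*Proof.* Write $g(t,u)=\dim(U_t\cap U'_u)$. We first show that

$$\dim\big(U_t\cap(U'_u)^\Pi\big)\ge g(t-w,u)+g(t,u-w)-g(t-w,u-w).\tag{7}$$

Let $L=\sum_C1_CU_{t-w}$ and $L'=\sum_C1_CU'_{u-w}$. Both are split along $\Pi$, and Eq. (6) gives

$$U_{t-w}\subseteq L\subseteq U_t,\qquad U'_{u-w}\subseteq L'\subseteq U'_u.$$

Put $H=(U'_u)^\Pi$. Parts (b) and (c) of Lem. 3 give $L'\subseteq H$. Parts (b) and (d) give $\dim(L\cap H)\ge\dim(L\cap U'_u)$.

The space $U_t\cap H$ contains $L\cap H$ and $U_t\cap L'$, whose intersection is $L\cap L'$. Therefore

$$\begin{aligned}\dim(U_t\cap H)&\ge\dim(L\cap U'_u)+\dim(U_t\cap L')-\dim(L\cap L')\\&=\dim\big((L\cap U'_u)+(U_t\cap L')\big)\\&\ge\dim\big((U_{t-w}\cap U'_u)+(U_t\cap U'_{u-w})\big).\end{aligned}$$

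The two summands in the last line intersect in $U_{t-w}\cap U'_{u-w}$, which proves Eq. (7). By symmetry, the right side of Eq. (7) is also a lower bound on $\dim(U_t^\Pi\cap U'_u)$.

Let $\Delta$ belong to the pair $(U,U')$, and let $\Delta_{\rm new}$ belong to either new pair. Subtracting these lower bounds from $|B_t|$ yields

$$\Delta_{\rm new}(t,u)\le\Delta(t-w,u)+\Delta(t,u-w)-\Delta(t-w,u-w).$$

Set $\beta=(1+\theta)w$ and $\gamma=\theta w$. Integrating and shifting variables shows that $\Psi$ grows by a factor of at most

$$e^{-\beta}+e^\gamma-e^{\gamma-\beta}=1+(1-e^{-\beta})(e^\gamma-1).$$

For fixed $\beta$, the logarithm of this expression is convex in $\gamma$, as it is the log moment generating function of a Bernoulli variable. It vanishes at $\gamma=0$. At $\gamma=\beta$ it equals $\ln(2\cosh\beta-1)$, which is at most $\beta^2$ by comparing power series. Since $0\le\gamma\le\beta$, the logarithm is at most $\beta\gamma=\theta(1+\theta)w^2$. □

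### E. Advanced Composition

*Proof of Thm. 2.* We prove the statement for $r$ rounds. Fix a grid $y$, and let $\mathcal P_\ell$ partition $\Omega$ according to the transcript of the first $\ell$ rounds. Thus $\mathcal P_0=\{\Omega\}$.

**Step 1: Split along the answers.** We construct compatible filtrations $H^0=A,H^1,\dots,H^r$, independent of $\theta$, such that $H^\ell$ is split along $\mathcal P_\ell$ and

$$\Psi(H^{\ell-1},H^\ell),\ \Psi(H^\ell,H^{\ell-1})\ \le\ e^{\theta(1+\theta)V_\ell}.\tag{8}$$

Suppose that $H^{\ell-1}$ is given. Let $\Pi_j$ partition $\Omega$ according to the $j$-th answer of round $\ell$, with its cells in any order. On each $D\in\mathcal P_{\ell-1}$, this answer is the value of a fixed statistic $G^D$ of cost $w_j$. The cell of $\Pi_j$ with answer $b$ therefore has indicator

$$\sum_{D\in\mathcal P_{\ell-1}}1_D\cdot[G^D_y=b].$$

It follows that every filtration that is compatible and split along $\mathcal P_{\ell-1}$ satisfies Eq. (6) for $\Pi_j$ and $w_j$.

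Obtain $H^\ell$ by splitting $H^{\ell-1}$ along $\Pi_1,\Pi_2,\dots$ in turn. All intermediate filtrations are compatible and split along $\mathcal P_{\ell-1}$. We may thus apply Lem. 5 at each step, keeping the other argument of $\Psi$ equal to $H^{\ell-1}$. Starting from $\Psi(H^{\ell-1},H^{\ell-1})=1$, this gives Eq. (8).

Finally, $H^\ell$ is split along $\mathcal P_{\ell-1}$ and along every $\Pi_j$. It is therefore split along their common refinement $\mathcal P_\ell$.

**Step 2: Read off distributions.** Let $\mu_\ell$ and $\bar\mu_\ell$ be the distributions of $(H^\ell)^\Sigma$ and $(H^\ell)^{\bar\Sigma}$. By Lem. 4, $\mu_0=P$ and $\bar\mu_0=\bar P$. For every $\alpha=1+\theta>1$, Eqs. (3), (5), and (8) give

$$D_\alpha(\mu_{\ell-1}\|\mu_\ell)\le\alpha V_\ell,\qquad D_\alpha(\bar\mu_\ell\|\bar\mu_{\ell-1})\le\alpha V_\ell.\tag{9}$$

Since $H^r$ is split along $\mathcal P_r$, Lem. 3(e) and Eq. (4) show that for every $S\in\mathcal P_r$,

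$$\mu_r(S)=\frac1Z\int_{\mathbb R}e^{-t}\dim(1_SH^r_t)\,dt=\bar\mu_r(S).$$

The transcript thus has the same law under $\mu_r$ and $\bar\mu_r$.

**Step 3: Chain the bounds.** Consider the laws of the transcript under

$$P=\mu_0,\ \mu_1,\ \dots,\ \mu_r,\ \bar\mu_r,\ \dots,\ \bar\mu_1,\ \bar\mu_0=\bar P.$$

The two middle laws coincide. By data processing, the other consecutive pairs obey the bounds in Eq. (9). The triangle inequality of Lem. 7(b) now bounds $D_\alpha$ between the first and last laws by $\alpha\big(2\sum_\ell\sqrt{V_\ell}\big)^2$. Averaging over $y$ completes the proof. □

## V. Tightness

**Theorem 3** (Lower Bounds). Let all $M_i$ be $\epsilon$-DP randomized response on a bit $a$. For all $d,k\ge1$ and sufficiently large $n$:

- (a) Some statistic of cost $d\epsilon$ is not $\epsilon'$-DP for any $\epsilon'<d\epsilon$.
- (b) If $d\epsilon\le1$, some $k$ Boolean statistics of cost $d\epsilon$ over $\mathbb F_2$ are not jointly $\rho$-zCDP for any $\rho<kd^2\epsilon^2/250$.

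*Proof.* The AND of $d$ hidden bits equals $1$ with probability $\pi=(e^\epsilon/(1+e^\epsilon))^d$ if $a=1$, and with probability $e^{-d\epsilon}\pi$ if $a=0$. This proves (a).

For (b), take the XOR of $m=\lceil1/(8\pi)\rceil$ such ANDs on disjoint bits. It has degree $d$. If each AND equals $1$ with probability $z$, the XOR equals $1$ with probability $(1-(1-2z)^m)/2$. On $[0,\pi]$, the derivative of this expression is

$$m(1-2z)^{m-1}\ge m\big(1-2\pi(m-1)\big)\ge3m/4.$$

The probabilities for the two inputs therefore differ by at least $\frac34m\pi(1-e^{-d\epsilon})\ge3d\epsilon/64$. By Pinsker's inequality, the Kullback–Leibler divergence is at least $d^2\epsilon^2/250$. Taking $k$ copies on disjoint bits multiplies it by $k$. Letting $\alpha\to1$ shows that $\rho$-zCDP bounds this divergence by $\rho$. □

## VI. Applications

A program need not compute polynomials itself. It suffices that its output can be decoded from a few random ones, which appear only in the analysis.

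**Lemma 6** (Decoding). Let $0<\delta\le1/2$. Suppose that for each grid $y$ there are a random list of $K$ Boolean-valued polynomials of cost at most $w$ over one field, and an associated decoder. Suppose that for every fixed $x$, the decoder recovers $F_y(x)$ from the $K$ values at $x$ with probability at least $1-\delta/8$. Then $M$ is $(\epsilon',\delta)$-DP whenever

$$6w\sqrt{K\ln(2/\delta)}\le\epsilon'\le1.$$

*Proof.* Fix $y$, the list, and the decoder. Apply Thm. 2 with randomized response as the hidden mechanisms. The decoded output satisfies the $\rho$-zCDP inequalities between $P$ and $\bar P$, for $\rho=4Kw^2$.

The hypothesis gives $3\sqrt{\rho\ln(2/\delta)}\le\epsilon'\le1$, so $\rho\le\sqrt{\rho\ln(2/\delta)}$. By Eq. (2), the decoded output satisfies the $(\epsilon',\delta/2)$ inequality. This remains true after averaging over the list and decoder.

Replacing the decoded output by $F_y$ changes each probability by at most $\delta/8$. The additive term becomes at most $\delta/2+(1+e)\delta/8\le\delta$. Finally, average over $y$. □

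### A. Sparse Vectors with Shared Noise

The sparse vector technique charges only for positive answers, but draws new noise for each test. The following non-interactive version allows the tests to share noise. It also replaces sparsity by any bound on the number of admissible answer vectors.

**Corollary 1.** Let $G_1,\dots,G_N$ be Boolean statistics of cost $w$ over $\mathbb F_2$, and let $\mathcal T\subseteq\{0,1\}^N$ be nonempty. Publish the vector of answers if it lies in $\mathcal T$, and $\bot$ otherwise. For $0<\delta\le1/2$, this is $(\epsilon',\delta)$-DP whenever

$$\epsilon'=6w\sqrt{\lceil\log_2(8|\mathcal T|/\delta)\rceil\,\ln(2/\delta)}\le1.$$

*Proof.* Take $K=\lceil\log_2(8|\mathcal T|/\delta)\rceil$ independent random parities of the answers. Each has cost $w$. The decoder returns the first element of $\mathcal T$ with the observed parities, or $\bot$ if there is none. It errs only if an element of $\mathcal T$ other than the true vector has the same parities. This has probability at most $|\mathcal T|2^{-K}\le\delta/8$, so Lem. 6 applies. □

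**Example 4.** Suppose that each edge of a graph on $v$ vertices is decided by an independent $\epsilon$-DP test, and one user may influence every edge. We publish all triangles if there are at most $m$. Although the triangle tests overlap, Cor. 1 applies with $w=3\epsilon$. It gives $\epsilon'=O\big(\epsilon\sqrt{(m\log v+\log(1/\delta))\log(1/\delta)}\big)$ as long as this bound is at most $1$.

### B. Shallow Programs

Fix a prime $p$. We consider circuits with AND, OR, and $\mathrm{MOD}_p$ gates of unbounded fan-in, with free negations. Their inputs are arbitrary Boolean functions of two bits of $x$, which on a grid include all comparisons between hidden outputs.

We call $F$ *$(h,s,k)$-shallow* if, for every grid $y$, the value $F_y(x)$ is determined by $k$ outputs of such a circuit with depth $h\ge1$ and at most $s$ gates.

**Corollary 2.** Let all $M_i$ be $\epsilon$-DP and let $F$ be $(h,s,k)$-shallow. Put $d=6(p-1)^h\lceil\log_2(8s)\rceil^{h-1}$. For $0<\delta\le1/2$, the algorithm $M$ is $(\epsilon',\delta)$-DP whenever

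$$\epsilon'=18\,d\epsilon\sqrt{k\ln(8k/\delta)\ln(2/\delta)}\le1.$$

*Proof.* We use Razborov's approximation [11]. Replace an OR of $g_1,g_2,\dots$ by

$$1-\prod_{i=1}^\ell\Big(1-\Big(\sum_jr_{ij}g_j\Big)^{p-1}\Big),$$

with independent uniform $r_{ij}\in\mathbb F_p$. This expression is Boolean-valued, errs with probability at most $2^{-\ell}$, and multiplies the degree by at most $(p-1)\ell$. AND gates are handled by negation. A $\mathrm{MOD}_p$ gate has an exact polynomial of degree $p-1$.

For a given output, use $\ell=3$ at its own gate and $\ell=\lceil\log_2(8s)\rceil$ at all gates below it. The result has degree at most $d$ and errs with probability at most $1/4$ at each $x$.

Take $m=\lceil8\ln(8k/\delta)\rceil\le9\ln(8k/\delta)$ independent copies per output, and let the decoder take majority votes. By Hoeffding's inequality, it errs with probability at most $ke^{-m/8}\le\delta/8$. Apply Lem. 6 with $K=km$ and $w=d\epsilon$. □

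**Example 5.** ReportNoisyMax3 publishes $\max_iY_i$. On a grid, this value is determined by the first maximizing index $i^\star$ and the bit $x_{i^\star}$. Each of these bits is an OR of ANDs of circuit inputs, so the program is $(2,O(n),O(\log n))$-shallow. The same holds for SVT3 as instantiated in [1], which stops at the first noisy value above a threshold and publishes it.

Both programs are listed with $\epsilon=\infty$ in [1, Tab. III], but their loss outside rare events is at most polylogarithmic in $n$.

For these two programs, target charging [10] gives sharper bounds. Cor. 2 also covers constant-depth nestings of maxima, minima, and tests that reuse the same noisy values, and every fixed first-order query with $k$ output bits whose quantifiers range over the indices of the hidden outputs. These need no further privacy argument.

### C. The Choice of Classifier

Bichsel et al. found logistic regression and small neural networks about equally effective, and mention classification trees as another option [1]. For large parallel compositions, the choice matters.

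Consider $k$ decision trees with at most $s$ leaves each, Boolean predictions, and splits on single outputs $Y_i$. Combine their predictions in any way. Each tree is an OR of ANDs, so the resulting attack is $(2,k(s+1),k)$-shallow with $p=2$.

An $(\epsilon',\delta)$-DP algorithm admits $c$-power at most $\ln(e^{\epsilon'}+\delta/c)\le\epsilon'+\delta/c$. Taking $\delta=c\epsilon\le1/2$ in Cor. 2 therefore bounds the $c$-power of the ensemble by

$$O\Big(\epsilon\sqrt k\,\log(2ks)\,\log\frac k{c\epsilon}\Big),$$

as long as this bound is at most $1$. This holds for every $n$ and any amount of training data. In contrast, a single linear threshold reaches $c$-power $\ln4$ in Ex. 1.

### D. Majority Is Incompressible on Average

For $\varphi\colon\Omega\to[-1,1]$, write $\hat\varphi(i)=\mathbb E[\varphi(x)(-1)^{x_i}]$ with $x$ uniform.

**Corollary 3.** Let $f_1,\dots,f_k$ be Boolean-valued polynomials of degree at most $d$ over one field, and let $\varphi$ be any $[-1,1]$-valued function of their values. Then

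$$\sum_i|\hat\varphi(i)|\le d\sqrt{8k}.$$

In particular, if $n$ is odd and a function of $f_1,\dots,f_k$ agrees with Majority on $90\%$ of all inputs, then $k\ge n/(1500d^2)$.

*Proof.* After negating variables, we may assume that all $\hat\varphi(i)\ge0$. Let all $\epsilon_i$ equal $\epsilon$. Thm. 2 with $\alpha\to1$ and Pinsker's inequality give

$$\mathbb E_P\varphi-\mathbb E_{\bar P}\varphi\le\sqrt{8kd^2\epsilon^2}.$$

Under $P$ and $\bar P$, the signs $(-1)^{x_i}$ are independent with means $\pm\tanh(\epsilon/2)$. The left side is thus $\epsilon\sum_i\hat\varphi(i)+o(\epsilon)$. Letting $\epsilon\to0$ proves the first claim.

For the second, let $X=\sum_i(-1)^{x_i}$ and suppose that $\varphi=\operatorname{sign}X$ on $90\%$ of the inputs. Khintchine's inequality $\mathbb E|X|\ge\sqrt{n/2}$ and Cauchy–Schwarz give

$$\sum_i\hat\varphi(i)=\mathbb E[\varphi X]\ge\sqrt{n/2}-2\sqrt{n/10}>0.074\sqrt n.$$

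Comparing with the first claim gives the bound on $k$. □

The same holds for circuits, up to logarithmic factors. Suppose that $k\le n$ outputs of a polynomial-size circuit as in §VI-B determine Majority on $95\%$ of the inputs. By the proof of Cor. 2 and averaging, some $O(k\log n)$ polynomials of degree $O(\log n)^{h-1}$ determine it on $90\%$. For fixed $p$ and $h$, this forces $k=\Omega(n/\log^{2h-1}n)$.

## VII. Related Work

We discuss work on privacy under composition (§VII-A) and on low-degree polynomials (§VII-B).

### A. Goal: Privacy under Composition

Tab. I compares the results most relevant to Eq. (1).

**TABLE I.** Privacy loss for $n$ mechanisms that are each $\epsilon$-DP. Bounds involving $\delta$ omit constants and assume that the loss is at most $1$.

| Result | Published | Loss |
|---|---|---|
| Basic composition [2] | everything | $n\epsilon$ |
| Advanced composition [3]–[6] | everything | $\epsilon\sqrt{n\ln(1/\delta)}$ |
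| Target charging [10] | $k\gtrsim\ln(1/\delta)$ target hits, or the top $k$ | $\epsilon\sqrt{k\ln(1/\delta)}$ |
| Thm. 1 | any statistic of degree $d$ | $d\epsilon$ |
| Thm. 2 | any $k$ statistics of degree $d$ | $d\epsilon\sqrt{k\ln(1/\delta)}$ |

Optimal composition theorems [4], [5] cannot be improved without restricting $F$. The sparse vector technique [7] and private selection [8], [9] avoid the dependence on $n$ through a noisy threshold or a random number of runs.

The closest work is target charging by Cohen and Lyu [10]. Like ours, it handles arbitrary private mechanisms. It allows fully adaptive interaction, but each target is a condition on the output of one mechanism. Our statistics may each depend on all hidden outputs and may overlap arbitrarily.

### B. Technique: Polynomials and the Coin Problem

Distinguishing $P$ from $\bar P$ is the *coin problem*. Bounds for it are known for constant-depth circuits [14], [15] and for polynomials [16]. They are closely tied to level-one Fourier bounds [18], such as the bound $O(d)$ for degree $d$ [17].

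Srinivasan [19] showed that solving the problem with error $\eta$ requires degree $\Omega(\epsilon^{-1}\log(1/\eta))$. Thm. 1 is an exact, multiplicative form of such bounds, and its proof is a variant of Smolensky's dimension argument [12], [13]. Chattopadhyay et al. [20] recently proved exponential correlation bounds for polynomials, together with Fourier bounds at all levels.

These results concern one polynomial. A function of $k$ polynomials has degree up to $kd$, so applying them directly gives $O(kd)$ at level one and $k=\Omega(\sqrt n/d)$ in Cor. 3. For linear forms over $\mathbb F_2$, a square-root bound is known even for adaptive queries [21]. We know of no earlier $O(d\sqrt k)$ bound for general degree.

Chattopadhyay and Santhanam [22] proved compression lower bounds for constant-depth circuits. Oliveira and Santhanam [23] proved the bound $n/(\log n)^{2h+O(1)}$ for Majority in the presence of $\mathrm{MOD}_p$ gates. Their theorem allows interaction and concerns correctness on all inputs, whereas §VI-D allows errors on a constant fraction of inputs.

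The initial subspace construction in §IV-C is standard in commutative algebra. Lem. 5 was suggested by the quadrilateral inequality that underlies Enflo's square-root bound for cubes [24] and extends to non-positively curved spaces, including spaces of filtrations.

## VIII. Conclusion

We showed that the degree of the published statistics can replace the number of hidden mechanisms in both basic and advanced composition. Statistics of low degree may reuse the same noise within a round and still compose at the rate of independent mechanisms. This gives conditions under which a program is more private than standard composition suggests, and under which a family of classifiers must miss a violation.

Two questions remain open: whether the square-root bound survives fully adaptive queries, and whether it survives mixing fields of different characteristic.

## References

[1] B. Bichsel, S. Steffen, I. Bogunovic, and M. Vechev, "DP-Sniper: Black-Box Discovery of Differential Privacy Violations using Classifiers," in *IEEE S&P*, 2021.

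[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating Noise to Sensitivity in Private Data Analysis," in *TCC*, 2006.

[3] C. Dwork, G. Rothblum, and S. Vadhan, "Boosting and Differential Privacy," in *FOCS*, 2010.

[4] P. Kairouz, S. Oh, and P. Viswanath, "The Composition Theorem for Differential Privacy," in *ICML*, 2015.

[5] J. Murtagh and S. Vadhan, "The Complexity of Computing the Optimal Composition of Differential Privacy," in *TCC*, 2016.

[6] M. Bun and T. Steinke, "Concentrated Differential Privacy: Simplifications, Extensions, and Lower Bounds," in *TCC*, 2016. arXiv:1605.02065.

[7] M. Lyu, D. Su, and N. Li, "Understanding the Sparse Vector Technique for Differential Privacy," *PVLDB*, vol. 10, no. 6, 2017.

[8] J. Liu and K. Talwar, "Private Selection from Private Candidates," in *STOC*, 2019.

[9] N. Papernot and T. Steinke, "Hyperparameter Tuning with Renyi Differential Privacy," in *ICLR*, 2022.

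[10] E. Cohen and X. Lyu, "The Target-Charging Technique for Privacy Analysis across Interactive Computations," 2023. arXiv:2302.11044.

[11] A. Razborov, "Lower Bounds on the Size of Bounded Depth Circuits over a Complete Basis with Logical Addition," *Mathematical Notes*, vol. 41, 1987.

[12] R. Smolensky, "Algebraic Methods in the Theory of Lower Bounds for Boolean Circuit Complexity," in *STOC*, 1987.

[13] R. Smolensky, "On Representations by Low-Degree Polynomials," in *FOCS*, 1993.

[14] R. Shaltiel and E. Viola, "Hardness Amplification Proofs Require Majority," *SIAM Journal on Computing*, vol. 39, no. 7, 2010.

[15] G. Cohen, A. Ganor, and R. Raz, "Two Sides of the Coin Problem," in *RANDOM*, 2014.

[16] N. Limaye, K. Sreenivasaiah, S. Srinivasan, U. Tripathi, and S. Venkitesh, "A Fixed-Depth Size-Hierarchy Theorem for AC⁰[⊕] via the Coin Problem," in *STOC*, 2019.

[17] E. Chattopadhyay, P. Hatami, S. Lovett, and A. Tal, "Pseudorandom Generators from the Second Fourier Level and Applications to AC⁰ with Parity Gates," in *ITCS*, 2019.

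[18] R. Agrawal, "Coin Theorems and the Fourier Expansion," 2020. arXiv:1906.03743.

[19] S. Srinivasan, "A Robust Version of Hegedűs's Lemma, with Applications," *TheoretiCS*, 2023.

[20] E. Chattopadhyay, P. Hatami, C. H. Lee, S. Lovett, A. Tal, and E. Viola, "Exponential Correlation Bounds for Polynomials," 2026. arXiv:2609.28839.

[21] E. Blais, L.-Y. Tan, and A. Wan, "An Inequality for the Fourier Spectrum of Parity Decision Trees," 2015. arXiv:1506.01055.

[22] A. Chattopadhyay and R. Santhanam, "Lower Bounds on Interactive Compressibility by Constant-Depth Circuits," in *FOCS*, 2012.

[23] I. C. Oliveira and R. Santhanam, "Majority is Incompressible by AC⁰[p] Circuits," in *CCC*, 2015.

[24] P. Enflo, "On the Nonexistence of Uniform Homeomorphisms between $L_p$-Spaces," *Arkiv för Matematik*, vol. 8, 1969.

[25] T. van Erven and P. Harremoës, "Rényi Divergence and Kullback-Leibler Divergence," *IEEE Transactions on Information Theory*, vol. 60, no. 7, 2014.

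## Appendix

### A. Facts about Rényi Divergence

These facts are standard [6], [25], and we include proofs for completeness. Call a pair of laws $(\mu,\mu')$ *$\rho$-close* if $D_\alpha(\mu\|\mu')\le\alpha\rho$ for all $\alpha>1$.

**Lemma 7.**

- (a) A mixture of $\rho$-close pairs, with the same mixing law on both sides, is $\rho$-close. Such mixtures also preserve $(\epsilon',\delta)$ inequalities.
- (b) If $(\mu,\mu')$ is $\rho_1$-close and $(\mu',\mu'')$ is $\rho_2$-close, then $(\mu,\mu'')$ is $(\sqrt{\rho_1}+\sqrt{\rho_2})^2$-close.
- (c) Every attack on a $\rho$-close pair, possibly randomized, has $c$-power at most $2\sqrt{\rho\ln(1/c)}$.

*Proof.* By continuity, we may assume that $\rho,\rho_1,\rho_2>0$ and $c<1$.

(a) The $(\epsilon',\delta)$ inequalities are linear. Rényi divergence is the supremum of its values on finite partitions of the output space [25]. On each such partition, apply Jensen's inequality to the jointly convex function $(v,v')\mapsto v^\alpha(v')^{1-\alpha}$.

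(b) Let $\kappa>1$. Apply Hölder's inequality to $\mathbb E_{\mu'}\big[(\mu/\mu')^\alpha(\mu'/\mu'')^{\alpha-1}\big]$ with the conjugate exponents $\frac{\kappa\alpha-1}{\alpha(\kappa-1)}$ and $\frac{\kappa\alpha-1}{\alpha-1}$. This gives

$$D_\alpha(\mu\|\mu'')\le\frac{\kappa\alpha}{\kappa\alpha-1}D_{\frac{\kappa\alpha-1}{\kappa-1}}(\mu\|\mu')+D_{\kappa\alpha}(\mu'\|\mu'')\le\alpha\Big(\frac\kappa{\kappa-1}\rho_1+\kappa\rho_2\Big).$$

Choose $\kappa=1+\sqrt{\rho_1/\rho_2}$.

(c) Let $v,v'$ be the two acceptance probabilities. If $v\le c$, the $c$-power is not positive. Otherwise, Hölder's inequality gives $v\le\big(e^{\alpha\rho}\max(c,v')\big)^{(\alpha-1)/\alpha}$. The $c$-power is therefore at most $(\alpha-1)\rho+\ln(1/c)/\alpha$. Choose $\alpha=1+\sqrt{\ln(1/c)/\rho}$. □
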